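# State-Space Size versus Accuracy in Pricing Metric Routes with Probabilistic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how large a dynamic program must be to price routes in the Vehicle Routing Problem with Probabilistic Customers (VRP-PC). Travel costs are symmetric and satisfy the triangle inequality. Each of $n$ customers is present independently with probability at least $p=1-q$. We seek a state network that assigns every route a value between $\gamma$ times its expected cost and its expected cost.

If states record the last $k$ stops, we show that the best worst-case guarantee is exactly $\gamma=(1-q^k)/(1+q^k)$, and we give arc costs that attain it. If states may record anything and $\gamma\ge 1/2$, the worst-case network size is $n^\kappa$, where $\kappa$ equals $\ln\frac{\gamma}{1-\gamma}\big/\ln\frac1q$ up to an additive $O(\log(2/p))$. The lower bound needs no complexity assumption. In contrast, every fixed $\gamma<1/2$ is attained by a network of polynomial size whose exponent does not depend on $p$. Thus $1/2$ is the threshold for polynomial-size networks when customers can be arbitrarily rare.

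**Keywords:** vehicle routing; probabilistic routing; column generation; dynamic programming

## 1 Introduction

In the VRP-PC, routes are planned before it is known who needs service, and absent customers are later skipped. Any two stops of a planned route may therefore become consecutive, so its expected cost depends on the whole sequence. This is an obstacle for column generation, which builds routes one stop at a time and keeps only a short summary of the past.

Lagos, Klapp and Toriello [15] keep the last $k$ stops and discard the cost of every arc that skips $k$ or more customers. They bound the resulting error additively and use the approximation within branch-and-price. Their construction involves two choices: what a state remembers, and how that information is converted into a cost. We ask what the best choices are.

### 1.1 Contribution

We assume symmetric costs with the triangle inequality, and independent presence probabilities of at least $p=1-q$. A network has *guarantee* $\gamma$ if the value it gives each route lies between $\gamma$ times the expected cost and the expected cost. Our contributions are:

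1. For states that record the last $k$ stops, the best guarantee is exactly $(1-q^k)/(1+q^k)$. Attaining it requires only a change of arc costs in the recursion of [15], whose truncation guarantees at most $1-q^k(1+kp)$.

2. Adding $O(\log(1/\epsilon))$ weighted *landmarks* to the state gives the guarantee $1/(1+(1+\epsilon)q^k)$. With $k=0$, this is a $(2+\epsilon)$-approximation of polynomial size for arbitrary probabilities.

3. For fixed $p$, $k$ and $\epsilon>0$, networks with $n^{k+2-\epsilon}$ arcs cannot guarantee more than $1/(1+q^k)$, whatever their states encode. With the second result, this determines the optimal size exponent up to an additive $O(\log(2/p))$.

The lower bounds concern networks that are built before the dual prices are known and are accurate route by route. They are not running time bounds for arbitrary pricing algorithms.

Section 2 defines the model. Section 3 treats states that record the last $k$ stops, Section 4 treats general states, and Section 5 concludes.

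### 1.2 Literature Review

The expected cost formula, and its analysis by grouping arcs according to the number of skipped customers, go back to Jaillet [11], who also studied shortest paths with node failures [12]. Truncations of the formula have been used to accelerate heuristics [4, 19]; see [5] for a survey. The closest work is [15], where the error bound is additive and scales with $n$ and the largest arc cost. We are not aware of earlier results on the best approximation attainable with a given state space.

Christalla, Puhlmann and Traub [7] meet a related difficulty for asymmetric costs. They approximate the total distance from each stop to its next $k$ successors by routing through a hierarchy of intermediate stops. Their dynamic program has quasi-polynomial size and loses a factor $O(\log k)$. Our landmarks are also intermediate stops. We draw them from a simulated realization, an idea used for the *a priori* TSP by Shmoys and Talwar [18] and refined in [3]. Those algorithms may choose the visit order, whereas we approximate the cost of every given order, as sequence-dependent constraints require. A factor of two from routing through one point is familiar for sums of pairwise distances [8]. Finite grids of probability distributions are a standard device for partially observed decision processes [17].

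Memory is also used in pricing to exclude cycles [1, 10], and You [20] analyzes its effect on the relaxation bound. We study the memory needed for the objective. Our networks are closely related to relaxed decision diagrams [2]. Unconditional lower bounds for other dynamic programs appear in [13, 14]. Our proof uses a simple form of the density-restoring partition of Göös, Pitassi and Watson [9]. It also uses metrics with values 1 and 2 defined by random graphs, as in hardness results for sums of distances [6].

## 2 Model Formulation and Preliminaries

### 2.1 Routes and Expected Costs

Fix $p\in(0,1)$ and let $q=1-p$. A *$p$-instance* has a set $C$ of $n$ customers, a depot $0$, and costs $c(i,j)\ge0$ on $N=C\cup\{0\}$. The costs are symmetric, satisfy the triangle inequality, and have $c(i,i)=0$. Customer $i$ is present independently with probability $p_i\in[p,1]$. We set $p_0=1$ and $q_i=1-p_i$.

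A *route* is a sequence $r=(v_1,\dots,v_m)$ of customers with $1\le m\le n$. We put $v_t=0$ for $t\le0$ and for $t>m$. As in [15], repeated visits are allowed and are treated as independent copies. The expected cost is

$$F(r)=\sum_{0\le s<t\le m+1}p_{v_s}p_{v_t}\Big(\prod_{s<u<t}q_{v_u}\Big)c(v_s,v_t).\tag{1}$$

The truncation of [15] keeps the terms with $t-s\le k$.

### 2.2 Cost Networks

A *cost network* is a finite directed graph whose nodes are called states. One state is initial. Each arc carries a customer and a real cost, and each state has a terminal cost. A walk from the initial state *spells* the sequence of customers on its arcs. Its cost is the sum of its arc costs and the terminal cost of its last state.

Let $\Phi(r)$ be the least cost of a walk that spells $r$, with $\Phi(r)=\infty$ if there is none. The network has *guarantee* $\gamma$ if

$$\gamma F(r)\le\Phi(r)\le F(r)\qquad\text{for every route }r.\tag{2}$$

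Its *size* is its number of arcs. The network may depend on the instance in any way.

In a *window network of depth $k\ge1$*, the states are the sequences of the last $k$ stops, initially padded with depots. There is one arc for each state and next customer, so the size is $O(n^{k+1})$. Arc and terminal costs are arbitrary.

### 2.3 Column Generation

Let $R$ be a set of routes described by an acyclic *resource network*: its arcs carry customers, and $R$ consists of the sequences spelled by its paths from a source to a set of end nodes. This covers capacities, time windows, cycle elimination, ng-routes and branching on arcs. If $\alpha_r^i$ counts the visits of $r$ to $i$, the master problem is

$$\min_{y\ge0}\Big\{\sum_{r\in R}F(r)y_r:\ \sum_{r\in R}\alpha_r^iy_r=1,\ i\in C\Big\}.\tag{3}$$

**Proposition 1.** *Suppose (3) is feasible, and replace $F$ by the value $\Phi$ of a cost network with guarantee $\gamma>0$. The resulting linear program and its pricing problem are solvable in time polynomial in the descriptions of the two networks. Its value lies between $\gamma$ times the optimum of (3) and that optimum. Its optimal solutions have expected cost at most $1/\gamma$ times that optimum. The last two statements also hold for the integer problem.*

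*Proof.* Form the product of the two networks by pairing arcs that carry the same customer. The product is acyclic. Pricing is a shortest path problem in it, and the master problem is a flow problem with $n$ side constraints.

Let $y$ be optimal for $\Phi$ and $y^*$ for $F$, and extend both functions linearly. With or without integrality,
$$\gamma F(y^*)\le\gamma F(y)\le\Phi(y)\le\Phi(y^*)\le F(y^*).\qquad\square$$

## 3 Window Networks

Throughout this section, $k\ge1$ and $Q=q^k$.

### 3.1 Reweighted Arc Costs

Truncation deletes long arcs. We instead break them up, by inserting additional stops according to a stationary renewal process. Let $h_i=\max\{0,1-q^{k-i}\}$, and define

$$\Phi_k(r)=\frac1{1+Q}\sum_{\substack{0\le s<t\le m+1\\ \ell:=t-s\le k}}\Big(h_{\ell-1}-(q_{v_s}+q_{v_t})h_\ell+q_{v_s}q_{v_t}h_{\ell+1}\Big)\Big(\prod_{s<u<t}q_{v_u}\Big)c(v_s,v_t).\tag{4}$$

The terms that end at $t$ depend only on $v_{t-k},\dots,v_t$. Charge them to the arc that carries $v_t$, or to the terminal cost if $t=m+1$. This makes $\Phi_k$ the value of a window network of depth $k$.

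We use two standard facts about a stationary renewal subset of $\mathbb Z$ whose gaps are distributed as $J$. It contains $s$ and $s+\ell$ as consecutive points with probability $\mathbb P(J=\ell)/\mathbb EJ$. It misses a given interval of $i$ integers with probability $\mathbb E(J-i)^+/\mathbb EJ$.

Let $\mathbb P(J=\ell)=pq^{\ell-1}$ for $\ell\ge1$, and let $J'=\min\{J,k\}$. Then $\mathbb EJ=1/p$ and $\mathbb EJ'=(1-Q)/p$. Let $B$ and $B'$ be the corresponding stationary renewal sets. The set $B$ contains each integer independently with probability $p$.

**Lemma 2.** *Let $(x_t)_{t\in\mathbb Z}$ be a sequence in $N$ that is eventually constant in each direction. Let $U$ and $U'$ be the expected lengths of the walks through $(x_t)_{t\in B}$ and $(x_t)_{t\in B'}$. Then*
$$U\le U'\le\frac{1+Q}{1-Q}\,U.$$

*Proof.* Let $L_\ell=\sum_tc(x_t,x_{t+\ell})$, which is at most $\ell L_1<\infty$. Then
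$$U=p\,\mathbb EL_J,\qquad U'=\frac{p\,\mathbb EL_{J'}}{1-Q}.$$
Symmetry and the triangle inequality give
$$|c(x_t,x_{t+k+\ell})-c(x_t,x_{t+k})|\le c(x_{t+k},x_{t+k+\ell}).$$
Summing over $t$ yields $|L_{k+\ell}-L_k|\le L_\ell$. The event $J>k$ has probability $Q$, and given this event $J-k$ is distributed as $J$. Hence
$$|\mathbb EL_J-\mathbb EL_{J'}|=Q\,|\mathbb E(L_{k+J}-L_k)|\le Q\,\mathbb EL_J.$$
Thus $(1-Q)\mathbb EL_J\le\mathbb EL_{J'}\le(1+Q)\mathbb EL_J$, which proves both inequalities. $\square$

**Theorem 3.** *On every $p$-instance, the window network (4) has guarantee $(1-q^k)/(1+q^k)$.*

*Proof.* Independently of $B$ and $B'$, put each position $t\in\{0,\dots,m+1\}$ in a set $A$ independently with probability $1-q_{v_t}/q$. Both depot positions always belong to $A$. A position $t$ lies outside $A\cup B$ with probability $q_{v_t}$, so the route restricted to $A\cup B$ has expected length $F(r)$. Let $F'(r)$ be the expected length of the route restricted to $A\cup B'$.

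Condition on $A$, and let $a<b$ be consecutive elements of it. Apply Lemma 2 to the sequence that equals $v_a$ for $t\le a$, equals $v_t$ for $a<t<b$, and equals $v_b$ for $t\ge b$. The two walks of the lemma have the same lengths as the portions from $a$ to $b$ of the two restricted routes. Summing over portions and averaging over $A$ gives
$$F(r)\le F'(r)\le\frac{1+Q}{1-Q}F(r).\tag{5}$$

The set $B'$ misses $i$ consecutive integers with probability $(q^i-Q)^+/(1-Q)$. Therefore $A\cup B'$ misses an interval $I$ of positions with probability
$$\frac{h_{|I|}}{1-Q}\prod_{u\in I}q_{v_u}.$$
Inclusion–exclusion over the two endpoints gives the probability that $s$ and $t$ are consecutive in $A\cup B'$. It is the coefficient of $c(v_s,v_t)$ in (4), with $1-Q$ in place of $1+Q$, and it vanishes for $t-s>k$. Hence $\Phi_k=\frac{1-Q}{1+Q}F'$, and (5) gives (2). $\square$

### 3.2 Optimality

To show that no other arc costs do better, we construct two random routes that look identical through every window. One keeps moving away from its past, and the other circles back.

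**Theorem 4.** *For every $\gamma>(1-q^k)/(1+q^k)$, there is a $p$-instance with all $p_i=p$ on which no window network of depth $k$ has guarantee $\gamma$. This holds even if (2) is required only for elementary routes.*

*Proof.* Take integers $H>k$ and $m>k$. The customers are the pairs $(t,y)$ with $1\le t\le m$ and $y$ in the torus $\mathbb Z_{2H}^k$. The cost between two customers is the graph distance between their torus points. The depot is at distance $kH$ from every customer.

Define random routes $r^+$ and $r^-$ with stops $v_t=(t,y_t)$. The point $y_1$ is uniform, and $y_{t+1}$ is obtained from $y_t$ by adding a sign $\sigma_t\in\{-1,1\}$ to coordinate $t\bmod k$. The signs $\sigma_1,\dots,\sigma_k$ are uniform, and independent of each other and of $y_1$. For $r^+$ put $\sigma_{t+k}=\sigma_t$, and for $r^-$ put $\sigma_{t+k}=-\sigma_t$.

In both routes, each $y_t$ is uniform and independent of the signs, and any $k$ consecutive signs are independent and uniform. So each window $(v_{t-k},\dots,v_t)$ has the same law in both. Every window network therefore satisfies $\mathbb E\Phi(r^+)=\mathbb E\Phi(r^-)$, and guarantee $\gamma$ implies
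$$\gamma\,\mathbb EF(r^+)\le\mathbb EF(r^-).\tag{6}$$

Two customers that are $\ell$ positions apart in $r^\pm$ are at a deterministic distance $d_\ell^\pm\le\ell$. We have $d^+_\ell=\ell$ for $\ell\le H$. In $r^-$, a coordinate contributes 1 if it has changed an odd number of times, and 0 otherwise. Thus $d_\ell^-$ is the distance from $\ell$ to the nearest multiple of $2k$.

As $m\to\infty$, the ratio $F(r^\pm)/m$ tends to $\sum_\ell p^2q^{\ell-1}d^\pm_\ell$. For $r^+$, this sum tends to 1 as $H\to\infty$. For $r^-$, it equals
$$p\sum_{\ell\ge1}q^{\ell-1}(d^-_\ell-d^-_{\ell-1})=(1-Q)(1-Q+Q^2-\cdots)=\frac{1-Q}{1+Q}.$$
Choosing $H$ and then $m$ large contradicts (6). $\square$

The route $r^+$ also shows that truncation guarantees at most
$$\sum_{\ell\le k}\ell p^2q^{\ell-1}=1-q^k(1+kp).$$
For fixed $k$ and small $p$, this is of order $p^2$, whereas the guarantee of (4) is of order $p$. The comparison concerns the worst case, and truncation may give the larger bound on a particular route. Table 1 lists sample values, together with the limit for general networks proved in Theorem 11.

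| $p$ | $k$ | Truncation (at most) | Best window (exactly) | Any network of size $O(n^{k+1})$ (at most) |
|---|---|---|---|---|
| 0.5 | 1 | 0.250 | 0.333 | 0.667 |
| 0.5 | 3 | 0.688 | 0.778 | 0.889 |
| 0.5 | 5 | 0.891 | 0.939 | 0.970 |
| 0.1 | 1 | 0.010 | 0.053 | 0.526 |
| 0.1 | 3 | 0.052 | 0.157 | 0.578 |
| 0.1 | 5 | 0.114 | 0.257 | 0.629 |

Table 1: Worst-case guarantees, rounded to three decimals.

Since $(1-q^k)/(1+q^k)\le kp$, a window network needs depth at least $\gamma/p$ to guarantee $\gamma$. For rare customers, a state must remember something else.

## 4 General Networks

### 4.1 Landmark Networks

The ideal state is the probability distribution of the vehicle's location. We replace it by a sparse distribution and charge for the replacement.

For distributions $\beta,\beta'$ on $N$, let $W(\beta,\beta')$ be the minimum of $\mathbb Ec(X,X')$ over couplings of $X\sim\beta$ and $X'\sim\beta'$. This transportation cost is symmetric and satisfies the triangle inequality. Leaving a common part in place shows that
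$$W\big(\theta\beta+(1-\theta)\nu,\ \theta\beta'+(1-\theta)\nu\big)\le\theta\,W(\beta,\beta')\tag{7}$$
for every distribution $\nu$ and $\theta\in[0,1]$.

Write $\delta_v$ for the point mass at $v$, and define
$$g(\beta,v,\beta')=p_vW(\beta,\delta_v)+W(q_v\beta+p_v\delta_v,\ \beta').$$
For a route $r$ and distributions $\beta_1,\dots,\beta_m$, put $\beta_0=\delta_0$ and
$$\Psi(r;\beta_1,\dots,\beta_m)=\sum_{t=1}^mg(\beta_{t-1},v_t,\beta_t)+W(\beta_m,\delta_0).$$

**Lemma 5.** *For all choices of the distributions, $\Psi(r;\beta_1,\dots,\beta_m)\ge F(r)$. Replacing one $\beta_t$ by $\beta_t'$ changes $\Psi$ by at most $2W(\beta_t,\beta_t')$.*

*Proof.* Let $\beta_0^*=\delta_0$ and $\beta_t^*=q_{v_t}\beta^*_{t-1}+p_{v_t}\delta_{v_t}$. This is the law of the last present stop up to position $t$, so
$$F(r)=\sum_{t=1}^mp_{v_t}W(\beta^*_{t-1},\delta_{v_t})+W(\beta_m^*,\delta_0).$$
Let $\Delta_t=W(\beta_t^*,\beta_t)$. By the triangle inequality and (7),
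$$p_{v_t}W(\beta^*_{t-1},\delta_{v_t})\le p_{v_t}W(\beta_{t-1},\delta_{v_t})+p_{v_t}\Delta_{t-1},$$
$$\Delta_t\le W(q_{v_t}\beta_{t-1}+p_{v_t}\delta_{v_t},\beta_t)+q_{v_t}\Delta_{t-1}.$$
Add these inequalities for all $t$, together with $W(\beta_m^*,\delta_0)\le W(\beta_m,\delta_0)+\Delta_m$. Since $\Delta_0=0$, the $\Delta_t$ cancel and the first claim follows.

The distribution $\beta_t$ occurs in two summands of $\Psi$. By the triangle inequality and (7), each changes by at most $W(\beta_t,\beta'_t)$. $\square$

Fix integers $k\ge0$ and $j\ge2$. Let $Q=q^k$, $G=nj2^j$, and
$$\gamma_{k,j}=\frac1{1+(1+9\cdot2^{-j})\,q^k}.$$
Let $\mathcal U$ be the set of distributions on $N$ that have at most $j$ atoms and whose weights are multiples of $1/G$. The *landmark network* is defined as follows.

- A state is a pair $(S,\mu)$, where $S=(s_1,\dots,s_k)\in N^k$ lists the last $k$ stops, most recent first, and $\mu\in\mathcal U$. The initial state is $((0,\dots,0),\delta_0)$.

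- Let $\pi_i=\max\{Q,\ q_{s_1}\cdots q_{s_i}\}$, so that $\pi_0=1$ and $\pi_k=Q$. The state represents the distribution
$$\beta(S,\mu)=\sum_{i=1}^k(\pi_{i-1}-\pi_i)\delta_{s_i}+Q\mu.\tag{8}$$

- For each customer $v$ and each $\mu'\in\mathcal U$, an arc carrying $v$ leads from $(S,\mu)$ to $(S',\mu')$, where $S'$ is the updated list. Its cost is $\gamma_{k,j}\,g(\beta(S,\mu),v,\beta(S',\mu'))$.

- The terminal cost of $(S,\mu)$ is $\gamma_{k,j}\,W(\beta(S,\mu),\delta_0)$.

Lemma 5 shows that no walk is too cheap. To find a walk that is cheap enough, we analyze an auxiliary vehicle in continuous time. Randomness is used only in this analysis.

Fix a route with all $p_{v_t}<1$. Let $\tau_0=0$ and $\tau_t=\tau_{t-1}+\ln(1/q_{v_t})$. Define $x(\tau)=v_t$ on $(\tau_{t-1},\tau_t]$, and $x(\tau)=0$ outside $(0,\tau_m]$. Take two independent Poisson processes of rate one on $\mathbb R$. Call the points of the first *requests*, and the points $\cdots<z_i<z_{i+1}<\cdots$ of the second *landmarks*.

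Either process hits $(\tau_{t-1},\tau_t]$ with probability $p_{v_t}$, independently over $t$. The closed walk through the locations of its points therefore has expected length $F(r)$.

Let $T=\ln(1/Q)$. The auxiliary vehicle moves instantaneously, according to three rules.

1. At each request time $a$, it goes to $x(a)$ and ceases to be parked.
2. If there is no further request by time $a+T$, it then *parks at* the first landmark $z_i$ after $a+T$, meaning that it goes to $x(z_i)$.
3. If it is still parked at $z_i$ at time $z_{i+j-1}$, it moves on and parks at $z_{i+1}$.

**Lemma 6.** *The expected distance traveled by the auxiliary vehicle is at most $(1+Q+2^{3-j}Q)F(r)$.*

*Proof.* We use the Mecke equation [16]: for a Poisson process $\Pi$ of rate one and measurable $f\ge0$,
$$\mathbb E\sum_{a\in\Pi}f(a,\Pi\setminus\{a\})=\int\mathbb Ef(a,\Pi)\,da.$$
Let $L(h)=\int c(x(\tau),x(\tau+h))\,d\tau$. This is an even function of $h$, because $c$ is symmetric. Let $X$ and $X'$ be independent exponential variables with mean one. Summing over consecutive requests gives $F(r)=\mathbb EL(X)$.

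First omit rule 3. Gaps of length at most $T$ between requests contribute $\mathbb E[L(X);X\le T]$. The gap after a request $a$ exceeds $T$ with probability $Q$. Given this event, the next request and the parking landmark are distributed as $a+T+X$ and $a+T+X'$. The expected distance is therefore
$$\mathbb E[L(X);X\le T]+Q\,\mathbb EL(T+X')+Q\,\mathbb EL(X-X').$$
The first two terms sum to $\mathbb EL(X)$. The variable $|X-X'|$ is again exponential with mean one, so the third term is $Q\,\mathbb EL(X)$. The total is exactly $(1+Q)F(r)$.

Now restore rule 3. By the triangle inequality, the distance grows by at most twice the total length of the moves made under this rule. Suppose the move from $z_i$ to $z_{i+1}$ occurs. Then the vehicle first parked at some $z_{i'}$ with $i'\le i$, so the preceding request $a$ satisfies $a+T<z_i$. In particular, there is no request in $(z_{i+1}-T,\ z_{i+j-1})$. Given the landmarks, the move thus has probability at most
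$$Q\,e^{-(z_{i+j-1}-z_{i+1})}.$$

Apply the Mecke equation at the landmark $z_{i+1}$. The $j-2$ gaps after it are independent of each other and of the gap before it, and $\mathbb Ee^{-X}=1/2$. Hence the expected total length of these moves is at most $Q\,2^{2-j}\,\mathbb EL(X)$. Doubling this quantity proves the lemma. $\square$

**Theorem 7.** *Fix $k\ge0$ and $j\ge2$. On every $p$-instance, the landmark network has size $O(n^{k+4j})$ and guarantee*
$$\gamma_{k,j}=\frac1{1+(1+9\cdot2^{-j})\,q^k}.$$
*For rational data, it can be constructed in deterministic polynomial time.*

*Proof.* We have $|\mathcal U|\le(n+1)^j(G+1)^{j-1}=O(n^{2j-1})$. There are $n(n+1)^k|\mathcal U|^2$ arcs, and each arc cost requires a transportation problem of constant size. Lemma 5 gives $\Phi(r)\ge\gamma_{k,j}F(r)$.

It remains to prove $\Phi(r)\le F(r)$. The states and arcs do not depend on the $p_i$, and the costs are continuous in them. We may therefore assume that all customer probabilities are less than one.

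Condition on the landmarks. For $1\le t\le m$, let $P_t$ be the location of the auxiliary vehicle at time $\tau_t$, and let $\beta_t$ be its law. Put $P_0=0$.

*The vehicle pays at least $\Psi$.* Let $P_t'=v_t$ if there is a request in $(\tau_{t-1},\tau_t]$, and let $P'_t=P_{t-1}$ otherwise. This event is independent of $P_{t-1}$, so $P_t'$ has law $q_{v_t}\beta_{t-1}+p_{v_t}\delta_{v_t}$. During this period, extended back to $-\infty$ when $t=1$, the vehicle travels at least
$$c(P_{t-1},P_t')+c(P_t',P_t).$$
The expectation of this quantity is at least $g(\beta_{t-1},v_t,\beta_t)$. After $\tau_m$, the vehicle travels at least $c(P_m,0)$. Its conditional expected distance is thus at least $\Psi(r;\beta_1,\dots,\beta_m)$.

*Each $\beta_t$ has the form (8).* The time $X$ since the last request before $\tau_t$ is exponential with mean one. If $X<T$, the vehicle is at $x(\tau_t-X)$. The probability that $X<T$ and this request belongs to the $i$-th most recent stop is $\pi_{i-1}-\pi_i$, where requests before time 0 belong to the stop $v_0$. This gives the sum in (8).

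With the remaining probability $Q$, the vehicle is parked. By rules 2 and 3, it can be parked at $z_i$ only during $[z_{i-1},z_{i+j-1})$. Only $j$ of these intervals contain $\tau_t$. Hence $\beta_t=\beta(S_t,\mu_t)$, where $S_t$ lists the last $k$ stops and $\mu_t$ is supported on at most $j$ landmark locations.

*Rounding.* Round all weights of $\mu_t$ but one down to multiples of $1/G$, and give the excess to the remaining atom. This produces $\tilde\mu_t\in\mathcal U$ and moves mass at most $j/G$. Let $\Lambda$ be the length of the closed walk through all landmark locations. Any two of them are within distance $\Lambda/2$, so (7) gives
$$W\big(\beta_t,\beta(S_t,\tilde\mu_t)\big)\le\frac{Qj\Lambda}{2G}.$$
By Lemma 5 and $m\le n$, rounding at all positions increases $\Psi$ by at most $2^{-j}Q\Lambda$.

The states $(S_t,\tilde\mu_t)$ form a walk that spells $r$. Averaging its cost over the landmarks, and using Lemma 6 and $\mathbb E\Lambda=F(r)$, we obtain
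$$\Phi(r)\le\gamma_{k,j}\big(1+Q+2^{3-j}Q+2^{-j}Q\big)F(r)=F(r).\qquad\square$$

For $k=0$, the construction does not involve $p$.

**Corollary 8.** *Fix $\epsilon>0$. For symmetric costs with the triangle inequality and arbitrary independent presence probabilities, the linear program (3) can be approximated within a factor $2+\epsilon$ in deterministic time polynomial in the instance and its resource network.*

*Proof.* Take $k=0$ and $j\ge2$ with $9\cdot2^{-j}\le\epsilon$, and apply Proposition 1. $\square$

### 4.2 A Lower Bound for All Networks

We now show that the guarantee $1/(1+q^k)$ cannot be exceeded with $n^{k+2-\epsilon}$ arcs. Informally, an arc of such a network can identify at most $k+1$ stops, which lets the network verify at most $k$ distances per stop on average. We recombine its walks so that the unverified distances become long.

Fix an integer $m\ge2$ and $\eta\in(0,1)$, and put $\theta=\frac12\eta^{\binom m2}$. For a large integer $M$, let $D=\lceil\ln^2M\rceil$, and let $C_1,\dots,C_m$ be disjoint sets of size $M$. In a graph on their union, a *clique* means an element of $C_1\times\dots\times C_m$ whose entries are pairwise adjacent.

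**Lemma 9.** *For all large $M$, there is a graph with at least $\theta M^m$ cliques and the following property. If $s\ne t$, and $a\in[0,1/D]^{C_s}$ and $b\in[0,1/D]^{C_t}$ each have sum at most one, then*
$$\sum_{v\in C_s,\ w\in C_t\text{ adjacent}}a_vb_w\le2\eta.\tag{9}$$

*Proof.* Include each edge between different sets independently with probability $\eta$. The fraction of tuples that are cliques lies in $[0,1]$ and has mean $2\theta$. It is therefore at least $\theta$ with probability at least $\theta$.

By a Chernoff bound, the probability that some two $D$-subsets of different sets span more than $2\eta D^2$ edges is at most $m^2M^{2D}e^{-\eta D^2/3}=o(1)$. So some graph has enough cliques and no such pair of subsets. The bilinear form in (9) is maximized at extreme points, which are $1/D$ times indicators of sets of size at most $D$. This proves (9). $\square$

The next lemma is a single-coordinate version of the partition in [9].

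**Lemma 10.** *Every nonempty subset of $C_1\times\dots\times C_m$ can be partitioned into at most $1+mD^m\ln M$ parts with the following property. Each part $Y$ has a set $K(Y)$ of positions on which all its members agree. For $s\notin K(Y)$, no element of $C_s$ occurs in more than $|Y|/D$ members.*

*Proof.* Start with $Y$ equal to the whole set and $K=\emptyset$. While some $s\notin K$ has an element of $C_s$ that occurs in more than $|Y|/D$ members, keep only those members and add $s$ to $K$. This stops after at most $m$ steps, with at least a fraction $D^{-m}$ of the set.

Remove this part and repeat. After $i$ rounds, at most $M^me^{-i/D^m}$ tuples remain. This is less than one once $i>mD^m\ln M$. $\square$

**Theorem 11.** *Fix $p\in(0,1)$, an integer $k\ge0$, $\epsilon>0$ and $\gamma>1/(1+q^k)$. For infinitely many $n$, there is a $p$-instance on which every cost network with guarantee $\gamma$ has more than $n^{k+2-\epsilon}$ arcs. The instance has all $p_i=p$ and costs in $\{1,2\}$ between distinct locations. The bound holds even if (2) is required only for elementary routes.*

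*Proof.* Since $\gamma(1+q^k)>1$, we can fix $m\ge2$ such that
$$\gamma\big(mp(1+q^k)-2\big)>mp+1.\tag{10}$$
Take $\eta=1/(2m^4)$ and the graph of Lemma 9. Its $n=mM$ vertices are the customers. Distinct customers are at distance 1 if adjacent and at distance 2 otherwise. The depot is at distance 1 from every customer.

A realized route costs twice its number of customers, less its number of consecutive adjacent pairs. Thus, for $r=(v_1,\dots,v_m)\in C_1\times\dots\times C_m$,
$$F(r)=2mp-\sum_{s<t:\ v_s,v_t\text{ adjacent}}p^2q^{t-s-1}.\tag{11}$$
We call $p^2q^{t-s-1}$ the *weight* of the pair $(s,t)$. A realization of a clique costs at most one more than its number of customers, so cliques have $F(r)\le mp+1$.

Suppose that a network with at most $n^{k+2-\epsilon}$ arcs has guarantee $\gamma$. Asymptotic notation below refers to $M\to\infty$.

*Step 1: Refining the states.* For each clique, fix a cheapest walk that spells it, with arcs $e_1,\dots,e_m$. For $0\le u\le m$, group the cliques by the state reached after $u$ arcs. For $1\le u<m$, partition each group by Lemma 10. For $u\in\{0,m\}$, leave the groups whole and set $K(Y)=\emptyset$.

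Draw a uniformly random clique, and denote this law by $\mathbb P$. Let $Y_u$ be its part at level $u$. For $1\le u\le m$, define
$$Z_u=(Y_{u-1},e_u,Y_u),\qquad B_u=K(Y_{u-1})\cup\{u\}\cup K(Y_u).$$
All cliques with the same $Z_u$ agree at each position $s\in B_u$. Write $Z_u[s]$ for their common customer. It follows that each value of $Z_u$ has probability at most $M^{-|B_u|}/\theta$. There are at most $n^{k+2-\epsilon}(1+mD^m\ln M)^2$ such values, so
$$\mathbb P(|B_u|\ge k+2)=o(1).\tag{12}$$

*Step 2: Recombining walks.* Define a second law $\mathbb P'$ on sequences $(Z_1,\dots,Z_m)$. Start at the unique part $Y_0$. Given the past, draw $Z_u$ from $\mathbb P(\,\cdot\mid Y_{u-1})$. By induction, each $Z_u$ has the same law under $\mathbb P'$ as under $\mathbb P$.

The sampled arcs form a walk, which spells some $r'=(w_1,\dots,w_m)\in C_1\times\dots\times C_m$. The cost of a walk is a sum of functions of the individual $Z_u$, so its expectation is the same under both laws. Hence
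$$\gamma\,\mathbb E'F(r')\le\mathbb E'\Phi(r')\le mp+1.\tag{13}$$
By (12), with $\mathbb P'$-probability $1-o(1)$ we have $|B_u|\le k+1$ for every $u$.

For each position $s$, let $a_s$ be the largest $u\le s$ with $s\notin K(Y_{u-1})$. Let $b_s$ be the smallest $u\ge s$ with $s\notin K(Y_u)$. Put $I_s=[a_s,b_s]$, an interval that contains $s$.

We have $Z_s[s]=w_s$. Moreover, $Z_u[s]=Z_{u+1}[s]$ whenever $s\in K(Y_u)$, because both equal the common customer of $Y_u$ at position $s$. Therefore
$$s\in B_u\quad\text{and}\quad Z_u[s]=w_s\qquad\text{for all }u\in I_s.\tag{14}$$

*Step 3: Pairs with intersecting intervals.* Suppose that all $|B_u|\le k+1$, and order the intervals by their left endpoints. If an interval meets an earlier one, the earlier one contains its left endpoint. By (14), each interval thus meets at most $k$ earlier ones. So at most $km$ pairs of intervals intersect.

For each $\ell$, at most $m$ pairs have $t-s=\ell$, and their weights decrease with $\ell$. The intersecting pairs therefore have total weight at most
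$$m\sum_{\ell=1}^kp^2q^{\ell-1}=mp(1-q^k).\tag{15}$$

*Step 4: Pairs with disjoint intervals.* Fix $s<t$ and $1\le u<u'\le m$. Define
$$\xi=Z_u[s]\ \text{ if }s\in B_u\setminus K(Y_u),\qquad\zeta=Z_{u'}[t]\ \text{ if }t\in B_{u'}\setminus K(Y_{u'-1}),$$
and leave these variables undefined otherwise. If $b_s=u$ and $a_t=u'$, then (14) gives $\xi=w_s$ and $\zeta=w_t$.

Under $\mathbb P'$, condition on $Y_u$ and $Y_{u'-1}$. By the Markov property, $Z_u$ and $Z_{u'}$ are then independent, with laws $\mathbb P(\,\cdot\mid Y_u)$ and $\mathbb P(\,\cdot\mid Y_{u'-1})$. Under the first law, whenever $\xi$ is defined, it is the $s$-th customer of a uniform member of $Y_u$, and $s\notin K(Y_u)$. Since $1\le u<m$, Lemma 10 shows that each value of $\xi$ has probability at most $1/D$. The same holds for $\zeta$, since $1\le u'-1<m$.

By (9), $\xi$ and $\zeta$ are both defined and adjacent with probability at most $2\eta$. If $I_s$ and $I_t$ are disjoint, then $b_s<a_t$. Summing over $s,t,u,u'$ shows that the expected number of adjacent pairs $w_s,w_t$ with disjoint intervals is at most $2\eta m^4=1$.

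*Step 5: Conclusion.* Each weight is at most one, and $m$ is fixed. Combining (11), (15) and Step 4 gives
$$\mathbb E'F(r')\ge2mp-mp(1-q^k)-1-o(1).$$
For large $M$, the right side is at least $mp(1+q^k)-2$. This contradicts (10) and (13). $\square$

### 4.3 The Size Exponent

Let $\kappa(p,\gamma)$ be the infimum of all $a$ such that, for all large $n$, every $p$-instance with $n$ customers has a cost network with guarantee $\gamma$ and size at most $n^a$.

**Corollary 12.** *Let $p\in(0,1)$. If $0<\gamma<1/2$, then*
$$\kappa(p,\gamma)\le4\Big\lceil\log_2\frac9{1-2\gamma}\Big\rceil.$$
*If $1/2\le\gamma<1$, then*
$$k^*\le\kappa(p,\gamma)\le k^*+2+4\Big\lceil\log_2\frac9p\Big\rceil,\qquad\text{where }k^*=\frac{\ln(\gamma/(1-\gamma))}{\ln(1/q)}.$$
*In particular, as $p\to0$, the exponent stays bounded for fixed $\gamma<1/2$ and is asymptotic to $\frac1p\ln\frac\gamma{1-\gamma}$ for fixed $\gamma>1/2$.*

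*Proof.* For $\gamma<1/2$, apply Theorem 7 with $k=0$ and $j=\lceil\log_2(9/(1-2\gamma))\rceil$. Then $2+9\cdot2^{-j}\le2+(1-2\gamma)\le1/\gamma$.

For $\gamma\ge1/2$, we have $\gamma=1/(1+q^{k^*})$. Apply Theorem 7 with $k=\lceil k^*\rceil+1$ and $j=\lceil\log_2(9/p)\rceil$. The upper bound follows from
$$(1+9\cdot2^{-j})q^k\le(1+p)q^k\le q^{k-1}\le q^{k^*}.$$
The lower bound is trivial if $k^*=0$. Otherwise, Theorem 11 with $k=\lceil k^*\rceil-1$ gives $\kappa(p,\gamma)\ge\lceil k^*\rceil+1$. $\square$

The experiments in [15] have $p\ge1/2$. In that range, windows are already close to optimal.

**Corollary 13.** *If $p\ge1/2$ and $1/2<\gamma<1$, some window network of the form (4) has guarantee $\gamma$ and size $O(n^{\kappa(p,\gamma)+2})$ on every $p$-instance.*

*Proof.* Take $k=\lceil k^*\rceil+2$. Then $q^k\le q^{k^*}/4\le1/4$, so
$$\frac{1+q^k}{1-q^k}=1+\frac{2q^k}{1-q^k}\le1+q^{k^*}.$$
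Theorem 3 gives the guarantee. The size exponent is $\lceil k^*\rceil+3$, and the preceding proof shows that $\kappa(p,\gamma)\ge\lceil k^*\rceil+1$. $\square$

## 5 Conclusions

We have related the size of a pricing network to its worst-case accuracy for the VRP-PC with symmetric metric costs and independent customers. When customers are likely to be present, the last few stops are nearly the best information to keep, and (4) makes optimal worst-case use of them. When customers are rare, every constant guarantee requires a window of depth $\Omega(1/p)$. Landmarks then give any guarantee below $1/2$ with an exponent independent of $p$, and no family of cost networks does so above $1/2$.

Several questions remain. At $\gamma=1/2$, we have shown only that the exponent is $O(\log(2/p))$, and we do not know whether it is bounded. Our lower bounds use general metrics, so smaller networks may exist in the Euclidean plane. Finally, we have not run computational experiments. The costs (4) can be substituted directly into an existing labeling algorithm, whereas the landmark network is large and would probably have to be generated adaptively.
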